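\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\OO}{\mathcal O}
\newcommand{\LL}{\mathcal L}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\qu}{\mathcal Q}
\newcommand{\fg}{\mathfrak g}
\newcommand{\ft}{\mathfrak t}
\newcommand{\hs}[1]{\|#1\|_*}
\DeclareMathOperator{\Nm}{Nm}
\DeclareMathOperator{\rad}{rad}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newenvironment{cpf}{\begin{trivlist}\item[]{\em Proof of claim.}}{\hfill$\diamond$\end{trivlist}}

\title{Mixed-integer Quadratic Programming over a Real Number Field is either in NP or Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
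\maketitle

\begin{abstract}
In \emph{mixed-integer quadratic programming (MIQP)} one minimizes a quadratic function subject to linear inequalities and to the integrality of some variables. Del Pia, Dey and Molinaro proved that the decision version is in NP when the data are rational. We determine what happens when the data lie in a real number field $K$. If $K$ has degree at most two, the problem is NP-complete. If $K$ has degree at least three, it is undecidable, already in a fixed dimension depending on $K$.

Over $\Q(\sqrt D)$ the smallest solution can have exponentially many digits. We show that Pell equations are the only cause: every feasible instance has a solution that is a linear image, with coefficients of polynomial size, of solutions to Pell equations of polynomial size. Membership in NP persists when $D$ is part of the input and any number of Pell equations or inequalities with the same $D$ are imposed on the integer variables. It therefore contains both the rational case and Lagarias's theorem on indefinite binary quadratic equations.
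\end{abstract}

\section{Introduction}

Let $K$ be a \emph{real number field}, that is, a subfield of $\R$ of finite degree over $\Q$. \emph{Mixed-integer quadratic programming (MIQP) over $K$} is the problem
\[
\min\{x^\top Hx+c^\top x \;:\; Ax\le b,\ x\in\Z^p\times\R^{n-p}\},
\]
where $H$ is symmetric and all entries of $H,c,A,b$ belong to $K$. In the decision version we are also given $d\in K$, and we ask whether the system
\begin{equation}\label{eq:miqp}
\begin{aligned}
&\qu(x):=x^\top Hx+c^\top x+d\le 0\\
&Ax\le b\\
&x\in\Z^p\times\R^{n-p}
\end{aligned}
\end{equation}
has a solution. For $p=n$ we speak of \emph{integer quadratic programming (IQP)}.

For $K=\Q$, Del Pia, Dey and Molinaro~\cite{DDM} showed that a feasible system~\eqref{eq:miqp} has a solution of polynomial size. This places the problem in NP, and it brings together the earlier theorems on quadratic programming~\cite{Vav} and integer linear programming~\cite{Pap}. They also described two obstacles to allowing more quadratic inequalities. Two inequalities can express a Pell equation, all of whose nontrivial solutions may be exponentially long, and many inequalities make the problem undecidable.

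Here we examine the other hypothesis of their theorem, the rationality of the data. Irrational data appear in simple geometric models: a regular octagon is defined over $\Q(\sqrt2)$ and a regular icosahedron over $\Q(\sqrt5)$, while a regular heptagon needs a field of degree at least three. We find that both obstacles then occur with a single quadratic inequality. Pell equations appear in degree two, where the problem nevertheless stays in NP. Undecidability appears in every field of higher degree.

\subsection{Statement of results and discussion}

An element of $K$ is encoded by its coordinates in a fixed basis over $\Q$. For $K=\Q(\sqrt D)$ this basis is $1,\sqrt D$. The \emph{complexity} of an object is the length of its binary encoding.

Our positive result allows additional constraints. A \emph{split inequality} has the form $\psi(x)\psi'(x)\le\gamma$, where $\gamma\in\Q$, the functions $\psi,\psi'$ are affine in the integer variables with coefficients in $K$, and their product has rational coefficients. For example, let $K=\Q(\sqrt D)$ and let $\ell_1,\ell_2$ be rational affine functions of the integer variables. Then
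\[
\ell_1^2-D\ell_2^2\le\gamma,\qquad \ell_1^2-D\ell_2^2\ge\gamma,\qquad \ell_1\ell_2\le\gamma
\]
can all be written as split inequalities.

\begin{theorem}\label{thm:np}
Let $D$ be a positive integer that is not a square, and let $K=\Q(\sqrt D)$. Consider a system formed by~\eqref{eq:miqp}, with data in $K$, and any number of split inequalities. Let $\phi$ be its complexity, including that of $D$. If the system is feasible, then it has a solution
\[
x=\sum_{j=1}^k\bigl(a_j+b_j\sqrt D\bigr)\,v^j,\qquad k\le 2n+3,\quad a_j,b_j\in\Z,\quad v^j\in K^n,
\]
such that, for a universal polynomial $f$:
\begin{enumerate}
\item the vectors $v^j$ and the integers $a_j^2-Db_j^2$ have complexity at most $f(\phi)$;
\item the integers $a_j,b_j$ have complexity at most $2^{f(\phi)}$.
\end{enumerate}
Moreover, feasibility of such systems is in NP, with $D$ as part of the input.
\end{theorem}

\begin{theorem}\label{thm:und}
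Let $K$ be a real number field of degree at least three, let $E$ be a recursively enumerable set of positive integers, and let $\gamma\ge1$. There are a polyhedron $P\subseteq\R^n$ and a quadratic polynomial $\qu$, both defined over $K$, such that $\qu\ge0$ on $P$ and, for every integer $a$:
\begin{enumerate}
\item if $a\in E$, then some $x\in P\cap\Z^n$ with $x_1=a$ has $\qu(x)\le1$;
\item if $a\notin E$, then every $x\in P\cap\Z^n$ with $x_1=a$ has $\qu(x)>\gamma$.
\end{enumerate}
\end{theorem}

Together the two theorems classify all real number fields.

\begin{corollary}\label{cor:main}
Let $K$ be a real number field. The decision versions of IQP and MIQP over $K$ are NP-complete if $[K:\Q]\le2$, and undecidable if $[K:\Q]\ge3$.
\end{corollary}

\begin{proof}
Every real number field of degree at most two lies in some $\Q(\sqrt D)$, so Theorem~\ref{thm:np} gives membership in NP. Hardness is inherited from integer linear programming. In higher degree, apply Theorem~\ref{thm:und} to a set $E$ that is not recursive.
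\end{proof}

Thus the problem is in NP over $\Q(\sqrt2)$ and over $\Q(\sqrt3)$, but it is undecidable over $\Q(\sqrt2,\sqrt3)$ and over $\Q(\sqrt[3]2)$. The undecidable instances differ only in the right-hand side of one equation, and their optimal values cannot be approximated within any constant factor.

We now compare these statements with earlier work.
\begin{enumerate}
\item \emph{Size of solutions.} The exponential bound in Theorem~\ref{thm:np} is needed for every fixed $D$. Consider the integer points with
\[
x^2-Dy^2\le1,\qquad x\ge\sqrt D\,y,\qquad y\ge1,\qquad y=2^kz .
\]
They satisfy $x^2-Dy^2=1$, so $x+y\sqrt D$ is the $j$-th power of the fundamental solution for some $j\ge1$. The exponent of $2$ in $y$ exceeds the exponent of $2$ in $j$ by at most a constant depending on $D$. Hence this feasible system has complexity $O(k)$, and all its solutions have $\Omega(2^k)$ digits.

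\item \emph{Several quadratic inequalities.} Lagarias~\cite{Lag} proved that solvability of one quadratic equation in two integer variables is in NP. The difficult case is that of positive discriminant, where the equation is a pair of split inequalities. Theorem~\ref{thm:np} allows any number of such equations over one quadratic field, coupled by linear inequalities and by one arbitrary quadratic inequality. To our knowledge this is new even when all data are rational.

\item \emph{Decidable cases with algebraic data.} Over every real number field, continuous quadratic programming is decidable by Tarski's theorem. Integer linear and integer convex quadratic programming are decidable by the work of Khachiyan and Porkolab~\cite{KP}. For a \emph{rational} polyhedron and a strict quadratic inequality with algebraic coefficients, integer solutions of polynomial size exist when the dimension and the degree are fixed~\cite[Lemma~3.1]{Cubic}. With rational data, MIQP in fixed dimension is solvable in polynomial time (see~\cite{DP} and the references there). Theorem~\ref{thm:und} shows that the combination of integrality, nonconvexity and irrational constraints behaves differently.

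\item \emph{Earlier undecidability results.} The classical results for integer programming use many quadratic constraints or an objective of degree at least four~\cite{Jer,Koe}. The threshold between degrees two and three is known from logic. Hieronymi~\cite{Hie} showed that the first-order theory of the ordered $K$-vector space $\R$ with a predicate for $\Z$ is decidable exactly when $K$ has degree at most two; see also~\cite{HNP}. The undecidability there relies on alternating quantifiers, and the decidable theories cannot multiply two variables. So neither half of Corollary~\ref{cor:main} follows from that result.
\end{enumerate}

The proof of Theorem~\ref{thm:np} sorts linear forms by their size at an optimal point, which produces a chain of subspaces. A quadratic field supplies exactly one conjugate chain, and two chains always have a common basis. Optimality forces the corresponding coordinates to have small norm. Comparing an optimal point $x$ with $x\pm w$ is an idea of Lokshtanov~\cite{Lok}, and Ari and Hildebrand~\cite{AH} treat the resulting gradient conditions in batches to control coefficient growth. Our encoding of long quadratic integers is a variant of those in~\cite{Lag,BTW}, and our sign test is a gap argument in the style of~\cite{CKS}.

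In the proof of Theorem~\ref{thm:und}, the quadratic inequality forces certain integer vectors to be units of a ring. In degree at least three, projections of these units accumulate along a curve, and second differences along the curve compute products. Recovering multiplication from a nonlinear curve is a familiar idea in model theory~\cite{MPP}. A related contrast between two and more archimedean places appears in Tomanov's work on torus orbits~\cite{Tom}.

Section~\ref{sec:prelim} fixes notation and recalls the classical facts that we use. Theorem~\ref{thm:np} is proved in Section~\ref{sec:np} and Theorem~\ref{thm:und} in Section~\ref{sec:und}. The two proofs are independent.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

In Sections~\ref{sec:la}, \ref{sec:scale} and~\ref{sec:np} we let $K=\Q(\sqrt D)$, $\OO=\Z[\sqrt D]$ and $\kappa=2\sqrt D$. The \emph{conjugate} of $z=a+b\sqrt D$ is $\bar z=a-b\sqrt D$, and its \emph{norm} is $\Nm(z)=z\bar z$. A nonzero $z\in\OO$ has $|\Nm(z)|\ge1$. Vectors and subspaces are conjugated entrywise.

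For a vector or matrix $v$ over $K$, let $\hs v$ be the largest absolute value of an entry of $v$ or of $\bar v$. Note that $|a|,|b|\le\hs{a+b\sqrt D}$.

Once some data have been specified, an object is \emph{small} if its complexity is bounded by a universal polynomial in the complexity of these data. A positive real number is small if it is at most a small integer.

\subsection{Linear algebra over a quadratic field}\label{sec:la}

Let $h\ge2$, and consider any set of vectors $\ell\in\OO^n$ with $\hs\ell\le h$. A nonzero minor $\delta$ formed from them has $\hs\delta\le(nh)^n$, and so $|\delta|\ge(nh)^{-n}$. Cramer's rule gives the following facts, in which small refers to $n+\log(Dh)$. The number of vectors is irrelevant, since at most $n$ are needed to span a subspace.
\begin{itemize}
\item The span of such vectors has a small basis in $\OO^n$. So does every subspace obtained from such spans by a bounded number of conjugations, intersections, orthogonal complements and multiplications by a small matrix.
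\item A small vector in the span is a combination of at most $n$ of the given vectors, with small coefficients.
\end{itemize}
We also use that a rational linear system with an integer solution has a small one~\cite{Pap}, and the following standard fact.

\begin{lemma}[Two chains]\label{lem:chains}
For any two chains of subspaces of $K^n$ there is a basis of $K^n$ such that every member of either chain is spanned by a subset of the basis.
\end{lemma}

\begin{proof}
Refine both chains to complete flags, spanned by the initial columns of invertible matrices $X$ and $X'$. Gaussian elimination gives $X^{-1}X'=U\Pi U'$, with $U,U'$ upper triangular and $\Pi$ a permutation matrix. Since $XU\Pi=X'(U')^{-1}$, the columns of $XU$ form the required basis.
\end{proof}

\subsection{Quadratic integers exist at every scale}\label{sec:scale}

The equation $a^2-Db^2=1$ has a solution in positive integers for which $\varepsilon=a+b\sqrt D$ satisfies $\log\varepsilon=O(\sqrt D\log D)$~\cite{Hua}. We fix such an $\varepsilon$ and note that $\varepsilon>2$. Its powers can be far apart, and the next lemma fills the gaps between them.

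\begin{lemma}\label{lem:scale}
For every real $t>0$, the group $\OO$ has a $\Z$-basis whose two elements $\omega$ satisfy
\begin{equation}\label{eq:scale}
t/\kappa\le|\omega|\le\kappa t,\qquad 1/(\kappa t)\le|\bar\omega|\le\kappa/t .
\end{equation}
\end{lemma}

\begin{proof}
The planar lattice $\{(z/t,\,t\bar z):z\in\OO\}$ has determinant $\kappa$, and its nonzero vectors have length at least $\sqrt2$. The lengths of the two vectors of a Lagrange-reduced basis have product at most $2\kappa/\sqrt3$, so each is at most $\kappa$. This gives the upper bounds. The lower bounds follow from $|\omega\bar\omega|\ge1$.
\end{proof}

An element of $\OO$ satisfying~\eqref{eq:scale} is said to be \emph{at scale $t$}.

\subsection{Units, closed subgroups and Diophantine sets}\label{sec:classical}

Section~\ref{sec:und} uses three classical theorems.

\emph{Dirichlet's unit theorem.} Let $f\in\Z[X]$ be monic and irreducible. The norm of an element of $\R[X]/(f)$ is the product of its values at the complex roots of $f$. The units of $\Z[X]/(f)$ form a discrete subgroup, with compact quotient, of the group of elements of norm $\pm1$. The same then holds for the units congruent to $1$ modulo a given positive integer, since these have finite index.

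\emph{The closed subgroup theorem.} Let $\A$ be a finite-dimensional commutative real algebra, and let $G$ be a closed subgroup of its group of invertible elements. There is a linear subspace $\fg\subseteq\A$, the Lie algebra of $G$, such that $\exp(\fg)\subseteq G$ and the following holds. If $g_k\in G$ and $g_k\to1$, then for large $k$ we have $g_k=\exp\xi_k$ with $\xi_k\in\fg$ and $\xi_k\to0$.

\emph{The Davis--Putnam--Robinson--Matiyasevich theorem}~\cite{Mat}. Every recursively enumerable set of positive integers is the set of first coordinates of the positive integer solutions of a polynomial equation with integer coefficients. By naming intermediate results and using $2xy=(x+y)^2-x^2-y^2$, we may replace this equation by a system in positive integers that consists of linear equations and equations of the form $y=x^2$.

\section{Proof of Theorem~\ref{thm:np}}\label{sec:np}

\subsection{Optimal points have coordinates of small norm}

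Let $x\in\Z^n$ and let $\LL\subseteq\OO^n$ be finite. For $s>0$ define
\[
F_\LL(s)=\{v\in K^n:\ \ell^\top v=0\text{ for all }\ell\in\LL\text{ with }|\ell^\top x|<s\}.
\]
Informally, these are the directions in which $x$ can move a distance comparable to $s$ without changing the sign of any form in $\LL$. For $C,t>0$ put
\[
V_\LL(C,t)=F_\LL(Ct)\cap\overline{F_\LL(C/t)} .
\]
This subspace shrinks when $C$ or $\LL$ grows, and its conjugate is $V_\LL(C,1/t)$. No bound in this subsection depends on the size of $x$.

\begin{lemma}\label{lem:rigid}
Suppose that $\LL$ spans $K^n$, that $\hs\ell\le h$ for all $\ell\in\LL$, and that for some $C\ge1$ we have $V_\LL(C,t)=\{0\}$ for all $t>0$. Then $K^n$ has a basis $\varphi^1,\dots,\varphi^n\in\OO^n$ such that the $\varphi^j$ and the integers $\Nm((\varphi^j)^\top x)$ are small with respect to $n+\log(DhC)$.
\end{lemma}

\begin{proof}
For $s\ge0$ let $E[s]$ be the span of the $\ell\in\LL$ with $|\ell^\top x|\le s$. For $s>0$ define $E(s)$ in the same way with strict inequality. Then $E(s)=F_\LL(s)^\perp$, and $E(s)=E[s_0]$ for some $s_0<s$. Taking orthogonal complements in the hypothesis gives
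\begin{equation}\label{eq:sum}
E(Ct)+\overline{E(C/t)}=K^n\qquad\text{for all }t>0 .
\end{equation}

Apply Lemma~\ref{lem:chains} to the chains $\{E[s]\}$ and $\{\overline{E[s]}\}$. Let $\psi$ be a vector of the resulting basis, and let $s,s'\ge0$ be minimal with $\psi\in E[s]$ and $\psi\in\overline{E[s']}$. Both summands in~\eqref{eq:sum} are spanned by basis vectors, so $\psi$ belongs to one of them. Hence, for every $t$, either $s<Ct$ or $s'<C/t$. If $s>0$, the choice $t=s/C$ gives $ss'<C^2$, and this is also true if $s=0$.

It follows that $K^n$ is spanned by the subspaces $E[s]\cap\overline{E[s']}$ with $ss'<C^2$. Each of them has a small basis in $\OO^n$. Let $\varphi$ belong to such a basis. It is a combination, with small coefficients, of at most $n$ vectors $\ell$ with $|\ell^\top x|\le s$. So $|\varphi^\top x|\le\Lambda s$ for a small $\Lambda$, and in the same way $|\bar\varphi^\top x|\le\Lambda s'$. Since $x$ is rational, $\bar\varphi^\top x$ is the conjugate of $\varphi^\top x$. Thus $|\Nm(\varphi^\top x)|\le\Lambda^2C^2$. We finish by selecting a basis of $K^n$ from these vectors $\varphi$.
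\end{proof}

The next proposition is the main step of the proof.

\begin{proposition}\label{prop:structure}
Let $\LL\subseteq\OO^n$ be a finite set spanning $K^n$, let $H\in\OO^{n\times n}$ be symmetric, and let $M\ge1$. Let $h\ge2$ bound $\hs H$ and all $\hs\ell$, $\ell\in\LL$. Suppose that $x\in\Z^n$ has the following property: every nonzero $w\in\Z^n$ with $M|\ell^\top w|\le|\ell^\top x|$ for all $\ell\in\LL$ satisfies
\begin{equation}\label{eq:local}
w^\top Hw>0\qquad\text{and}\qquad 2|x^\top Hw|\le w^\top Hw .
\end{equation}
Then $K^n$ has a basis $\varphi^1,\dots,\varphi^n\in\OO^n$ such that the $\varphi^j$ and the integers $\Nm((\varphi^j)^\top x)$ are small with respect to $n+\log(DhM)$.
\end{proposition}

\begin{proof}
Call a nonzero $u\in\OO^n$ \emph{admissible} if
\[
\kappa M\max\{|\ell^\top u|,|\ell^\top\bar u|\}\le|\ell^\top x|\qquad\text{for all }\ell\in\LL,
\]
and put $W(u)=u^\top Hu+\bar u^\top H\bar u$. The matrix $H$ is not conjugated in this definition.

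\begin{claim}\label{cl:adm}
If $u$ is admissible, then $W(u)>0$ and
$\max\{|x^\top Hu|,|x^\top H\bar u|\}\le\sqrt D\,W(u)$.
\end{claim}

\begin{cpf}
The vectors $w=u+\bar u$ and $w'=\sqrt D(u-\bar u)$ are integral and not both zero. By admissibility, each of them is zero or satisfies~\eqref{eq:local}. Hence
\[
2W(u)=w^\top Hw+(w')^\top Hw'/D>0 .
\]
The vectors $u$ and $\bar u$ equal $(w\pm w'/\sqrt D)/2$. So both quantities to be bounded are at most
$\frac14\bigl(w^\top Hw+(w')^\top Hw'/\sqrt D\bigr)\le\sqrt D\,W(u)$.
\end{cpf}

\begin{claim}\label{cl:room}
Let $v\in V_\LL(C,t)\cap\OO^n$ be nonzero, where $C\ge\kappa^2Mnh\hs v$. If $\omega$ is at scale $t$, then $\omega v$ is admissible.
\end{claim}

\begin{cpf}
If $\ell^\top v\ne0$, then $|\ell^\top x|\ge Ct\ge\kappa M|\omega\,\ell^\top v|$. If $\ell^\top\bar v\ne0$, then $|\ell^\top x|\ge C/t\ge\kappa M|\bar\omega\,\ell^\top\bar v|$.
\end{cpf}

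For a subspace $V$ let $\rad V=\{v\in V: u^\top Hv=0\text{ for all }u\in V\}$. By Section~\ref{sec:la} there is a small $\Lambda$, independent of $C$ and $t$, such that all the spaces $V_\LL(C,t)$ and $\rad V_\LL(C,t)$ have bases of vectors $e\in\OO^n$ with $\hs e\le\Lambda$. Enlarge $\LL$ to the finite set
\[
\LL^*=\LL\cup\{He:\ e\in\OO^n,\ \hs e\le\Lambda\}.
\]
Its members are small. So there is also a small $\Lambda^*$ such that every $V_{\LL^*}(C,t)$ has a basis of vectors $v\in\OO^n$ with $\hs v\le\Lambda^*$. Define the small numbers
\[
C_1=\kappa^2Mnh\Lambda,\qquad C_2=\kappa^4n^2h\Lambda^2,\qquad C^*=C_1+C_2+\kappa^2Mnh\Lambda^* .
\]
By Lemma~\ref{lem:rigid}, applied to $\LL^*$, it suffices to prove that $V_{\LL^*}(C^*,t)=\{0\}$ for all $t>0$. By conjugation we may assume $t\ge1$.

Suppose that this space contains a nonzero $v$. We may take $v\in\OO^n$ with $\hs v\le\Lambda^*$. Let $V=V_\LL(C_1,t)$, so that $v\in V$, and fix $\omega$ at scale $t$.

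First let $e$ run through the chosen basis of $V$. The vector $\omega e$ is admissible by Claim~\ref{cl:room}. Since $t\ge1$, we have $W(\omega e)\le2\kappa^2t^2n^2h\Lambda^2$. Claim~\ref{cl:adm} gives
\[
|x^\top He|\le\sqrt D\,W(\omega e)/|\omega|\le C_2t<C^*t .
\]
As $He\in\LL^*$ and $v\in F_{\LL^*}(C^*t)$, it follows that $e^\top Hv=0$. Therefore $v\in\rad V$, and in particular $v^\top Hv=0$.

Next let $e$ run through the chosen basis of $\rad V$. Again $\omega e$ is admissible. This time $e^\top He=0$, so $W(\omega e)\le\kappa^2t^{-2}n^2h\Lambda^2$. Claim~\ref{cl:adm} gives
\[
|x^\top H\bar e|\le\sqrt D\,W(\omega e)/|\bar\omega|\le C_2/t<C^*/t .
\]
As $H\bar e\in\LL^*$ and $\bar v\in F_{\LL^*}(C^*/t)$, it follows that $\bar e^\top H\bar v=0$. The vector $\bar v$ is a combination of the $\bar e$, so $\bar v^\top H\bar v=0$.

We have shown that $W(\omega v)=0$. But $\omega v$ is admissible by Claim~\ref{cl:room}, and this contradicts Claim~\ref{cl:adm}.
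\end{proof}

\subsection{Computing with numbers of small norm}

Numbers of small norm can be too long to write down. The next two lemmas let us work with them anyway.

\begin{lemma}[Gaps]\label{lem:gap}
Let $c_1,\dots,c_r\in\OO$ and $\mu_1,\dots,\mu_r\in\OO\setminus\{0\}$. Let $B$ bound $r$, all $\hs{c_i}$ and all $|\Nm(\mu_i)|$. Suppose that the indices are partitioned into classes $I_1,I_2,\dots$ so that $|\mu_i|>B^5|\mu_j|$ whenever $i$ lies in an earlier class than $j$. Then $\sum_ic_i\mu_i$ has the sign of the first nonzero class sum $\sum_{i\in I_k}c_i\mu_i$, and it is zero if there is none.
\end{lemma}

\begin{proof}
Let $S$ be the first nonzero class sum, and let $\mu$ be the least value of $|\mu_i|$ in its class. Since $|\bar\mu_i|\le B/|\mu_i|$, we have $|\bar S|\le B^3/\mu$. Hence $|S|\ge\mu/B^3$. The later classes contribute less than $B^2\mu/B^5$ in absolute value.
\end{proof}

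A \emph{program} for $\theta\in\OO\setminus\{0\}$ describes pairs $(\omega_i,\omega_i')\in\OO^2$ for $i=0,\dots,s$, with $s\ge1$, $\omega_i\ne0$ and $\omega_s=\theta$. It lists the pair $(\omega_0,\omega_0')$, the ratios $\tau_i=\omega_i'/\omega_i$, the norms $\nu_i=\Nm(\omega_i)$, and integral binary quadratic forms $Q_i,Q_i'$ such that
\begin{equation}\label{eq:program}
\omega_{i+1}=Q_i(\omega_i,\omega_i'),\qquad \omega_{i+1}'=Q_i'(\omega_i,\omega_i').
\end{equation}

\begin{lemma}[Programs]\label{lem:program}
Let $\theta\in\OO\setminus\{0\}$.
\begin{enumerate}
\item[(a)] If $|\Nm(\theta)|\le B$ and $\bigl|\log_2|\theta|\bigr|\le2^s$ for an integer $s\ge1$, then $\theta$ has a program that is small with respect to $s+\log(BD)$.
\item[(b)] The consistency of a program can be checked in polynomial time. From a program for $\theta$ one can compute in polynomial time the residue of $\theta$ modulo any given positive integer, the signs of $\theta$ and $\bar\theta$, and the numbers $\log_2|\theta|$ and $\log_2|\bar\theta|$ to within $1/2$.
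\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $t_i=|\theta|^{2^{i-s}}$, so that $1/2\le t_0\le2$ and $t_{i+1}=t_i^2$. For $i<s$ let $\omega_i,\omega_i'$ be a basis at scale $t_i$, and put $\omega_s=\omega_s'=\theta$. The first pair, the norms $\nu_i$ and the ratios $\tau_i=\omega_i'\bar\omega_i/\nu_i$ are small.

Fix $i<s$, and let $\zeta$ be $\omega_{i+1}$ or $\omega_{i+1}'$. Then $|\zeta|\le B\kappa t_i^2$ and $|\bar\zeta|\le B\kappa/t_i^2$. Both $1$ and $\zeta$ are integer combinations of $\omega_i$ and $\omega_i'$. Multiplying these two expressions shows that
\[
a\,\omega_i^2+b\,\omega_i\omega_i'+c\,(\omega_i')^2=\zeta
\]
has a solution in integers $a,b,c$. After multiplication by $\bar\omega_i^2$, each of the four elements $z\in\OO$ in this equation has $\hs z\le B\kappa^4$. The equation is therefore equivalent to a small integer linear system, and so it has a small integer solution. This gives $Q_i$ and $Q_i'$.

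(b) Check that $\omega_0\ne0$, and check $\tau_0$ and $\nu_0$ directly. For each $i<s$ compute $\gamma_i=Q_i(1,\tau_i)$ and check that
\[
\gamma_i\ne0,\qquad \tau_{i+1}\gamma_i=Q_i'(1,\tau_i),\qquad \nu_{i+1}=\Nm(\gamma_i)\,\nu_i^2 .
\]
By induction the listed ratios and norms are then correct, and $\omega_{i+1}=\gamma_i\omega_i^2$.

Residues are obtained by running~\eqref{eq:program} modulo the given integer. The sign of $\theta$ is that of $\gamma_{s-1}$, and
\[
\log_2|\theta|=2^s\log_2|\omega_0|+\sum_{i<s}2^{s-1-i}\log_2|\gamma_i| .
\]
It suffices to evaluate each logarithm on the right to $O(s)$ binary places. The conjugate $\bar\theta$ is treated in the same way.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Small now refers to $\phi$. After scaling, all data in~\eqref{eq:miqp} lie in $2\OO$. Each split inequality reads $g_i(x)\le\gamma_i$, where $g_i=\psi_i\psi_i'$ has integer coefficients and $\gamma_i\in\Z$. Assume that the system is feasible.

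\paragraph{Step 1: Removing the continuous variables.}
We use the argument of Vavasis~\cite{Vav}. Take a solution, fix its integer part, and confine the continuous part $y$ to a cube with integer bounds that contains its current value. Minimize $\qu$ over the resulting polytope, and choose a minimizer $y$ whose set of tight constraints is maximal. Write the tight constraints as $A'y=b'$, and let the columns of $U$ be a small basis of $\ker A'$ with entries in $\OO$.

Optimality gives $U^\top\nabla_y\qu=0$. Moreover, the quadratic part of $\qu$ is positive definite on the real kernel of $A'$. Indeed, it is semidefinite by optimality, and along a null direction we could keep $\qu$ constant until another constraint becomes tight. So $y$ is the unique solution of the linear system $A'y=b'$, $U^\top\nabla_y\qu=0$.

This system has a small matrix over $\OO$. Its right-hand side may be large, but it lies in $\OO$. By Cramer's rule, $\Delta_0y\in\OO^{n-p}$ for a small positive integer $\Delta_0$. Substituting $y=(y'+\sqrt D\,y'')/\Delta_0$ with integral $y',y''$ gives a small feasible system of the same kind in at most $2n$ variables, all of them integer. In Step~2 we work with this system, scaled as above.

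\paragraph{Step 2: The form of a solution.}
Choose a power $R=r_1+r_2\sqrt D$ of $\varepsilon$ so large that some solution lies in the cube $\|x\|_\infty\le R$. Let $\mathcal S$ be the finite set of integer points in this cube that satisfy the linear and the split inequalities. Let $x$ be the lexicographically first minimizer of $\qu$ over $\mathcal S$. Then $\qu(x)\le0$.

We apply Proposition~\ref{prop:structure} to the integer vector $X=(x,x_0,r_1,r_2)$ with $x_0=1$. Let $\tilde H$ be the matrix of the quadratic form $x^\top Hx+x_0c^\top x+dx_0^2$ in these coordinates. Let $\LL$ consist of the coefficient vectors of the linear forms
\[
(bx_0-Ax)_i,\qquad r_1+r_2\sqrt D\pm x_i,\qquad x_0,\qquad r_1\pm r_2\sqrt D,
\]
together with the homogenizations of all $\psi_i$ and $\psi_i'$, scaled to have coefficients in $\OO$. The set $\LL$ spans the whole space. It is small because $r_1$ and $r_2$ are coordinates of $X$ and not coefficients. Put $M=7+6\sum_i|\gamma_i|$.

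Let $\tilde w=(w,w_0,w_1',w_2')$ be a nonzero integer vector with $M|\ell^\top\tilde w|\le|\ell^\top X|$ for all $\ell\in\LL$. The form $x_0$ gives $w_0=0$. The forms $r_1\pm r_2\sqrt D$ give $|\Nm(w_1'+w_2'\sqrt D)|\le M^{-2}$, so $w_1'=w_2'=0$. The first two groups of forms then show that $x\pm w$ satisfy the linear inequalities and lie in the cube.

The points $x\pm w$ also satisfy the split inequalities. Each factor of $g_i$ changes by at most a fraction $1/M$ of its value, so
\[
|g_i(x\pm w)-g_i(x)|\le3|g_i(x)|/M .
\]
If $|g_i(x)|\le2|\gamma_i|+2$, the left-hand side is an integer less than $1$, so $g_i$ does not change. Otherwise $g_i(x)<-2|\gamma_i|-2$, and then $g_i(x\pm w)\le g_i(x)/2\le\gamma_i$.

Thus $x\pm w\in\mathcal S$, and the two numbers
\[
\qu(x\pm w)-\qu(x)=\tilde w^\top\tilde H\tilde w\pm2X^\top\tilde H\tilde w
\]
are nonnegative. They are not both zero, because one of the points $x\pm w$ precedes $x$ lexicographically. This is~\eqref{eq:local}.

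Proposition~\ref{prop:structure} now gives a small basis $\{\varphi^j\}$ for which the numbers $\theta_j=(\varphi^j)^\top X\in\OO$ have small norms. Expand $X$ in the dual basis, drop the terms with $\theta_j=0$, and return to the original variables. We obtain a solution $\sum_{j=1}^k\theta_jv^j$ with $k\le2n+3$ that has property~1.

\paragraph{Step 3: Shortening the numbers $\theta_j$.}
Keep the $v^j$ fixed, and let $\Delta$ be a small positive integer such that all $\Delta v^j$ lie in $\OO^n$. Since $\OO\cap\Q=\Z$, a point $x=\sum_j\theta_jv^j$ with $\theta_j\in\OO$ is a solution if and only if:
\begin{enumerate}
\item[(i)] $\sum_j\theta_j\,\Delta v^j_i\equiv0\pmod{\Delta\OO}$ for all $i\le p$;
\item[(ii)] $x_i-\bar x_i=0$ for all $i\le p$, and $x$ satisfies all the inequalities.
\end{enumerate}
Let $\mu_1,\dots,\mu_r$ be the monomials of degree at most two in the $\theta_j$ and $\bar\theta_j$. After clearing denominators, (ii) is a list of conditions on the signs of sums $\sum_ic_i\mu_i$ with small $c_i\in\OO$. Let $B\ge2$ be a small power of two that bounds $r$, all these $\hs{c_i}$ and all $|\Nm(\mu_i)|$.

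The ring $\OO/\Delta\OO$ has $\Delta^2$ elements. So some power $\eta$ of $\varepsilon$ satisfies $\eta\equiv1\pmod{\Delta\OO}$ and $\eta>B^5$, and has $\log\eta$ small. Write $\theta_j=\alpha_j\eta^{m_j}$ with $1\le|\alpha_j|<\eta$ and $m\in\Z^k$. Then $\bar\theta_j=\bar\alpha_j\eta^{-m_j}$ and $\eta^{-1}\le|\bar\alpha_j|\le\eta$. Consequently
\[
\mu_i=\beta_i\,\eta^{L_i(m)}\qquad\text{with}\qquad\eta^{-2}\le|\beta_i|\le\eta^2,
\]
where $\beta_i$ is a monomial in the $\alpha_j,\bar\alpha_j$ and $L_i$ is a linear form with coefficients in $\{0,\pm1,\pm2\}$.

We form a linear system in a new vector $m'\in\Z^k$, with at most one constraint for each ordered pair $(i,j)$:
\begin{itemize}
\item if $|(L_i-L_j)(m)|\le4$, require $(L_i-L_j)(m')=(L_i-L_j)(m)$;
\item if $(L_i-L_j)(m)\ge5$, require $(L_i-L_j)(m')\ge5$.
\end{itemize}
This system is small and is solved by $m$, so it has a small integer solution $m'$. Replace each $\theta_j$ by $\alpha_j\eta^{m_j'}$. The norms and the residues modulo $\Delta$ do not change, so property~1 and condition~(i) persist. Property~2 now holds as well.

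It remains to check (ii). Each ratio $\mu_i/\mu_j$ is either unchanged, or has absolute value above $B^5$ both before and after the replacement, or below $B^{-5}$ both before and after. Sort the old monomials by decreasing absolute value, and cut the list wherever the ratio of neighbors exceeds $B^5$ in absolute value. The resulting classes satisfy the hypothesis of Lemma~\ref{lem:gap} both before and after the replacement. Within a class the ratios of neighbors are unchanged, so each class sum is multiplied by a power of $\eta$. By Lemma~\ref{lem:gap}, all signs in (ii) are preserved.

\paragraph{Step 4: The certificate.}
The certificate consists of the vectors $v^j$ and of programs for the $\theta_j$. It is small by Step~3 and Lemma~\ref{lem:program}(a). The verifier checks the programs, computes $\Delta$, the coefficients $c_i$ and a bound $B$ as in Step~3, and tests (i) by modular evaluation.

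To test (ii), it computes each $\log_2|\mu_i|$ to within $1$ and sorts these estimates in decreasing order. It cuts the list wherever neighbors differ by more than $2+5\log_2B$. The resulting classes satisfy the hypothesis of Lemma~\ref{lem:gap}, so it is enough to find the sign of each class sum $S$.

Within a class, all ratios $|\mu_i/\mu_j|$ are at most $B'=4(4B^5)^r$, an integer of polynomial length. If $\mu$ is any monomial in the class of $S$, then $\hs{S\bar\mu}\le B^3B'$. The verifier therefore recovers $S\bar\mu\in\OO$ exactly from its residue modulo $2B^3B'+1$. It knows the sign of $\bar\mu$, and so it obtains the sign of $S$.

All these steps take polynomial time, and the verifier accepts only if $\sum_j\theta_jv^j$ is a solution.
\end{proof}

\section{Proof of Theorem~\ref{thm:und}}\label{sec:und}

Write $K=\Q(\alpha)$, where $\alpha$ is a real algebraic integer whose minimal polynomial $f$ has degree $r\ge3$. We will express the relation $y=x^2$ in such a way that many copies can share one quadratic inequality. The construction involves constants that depend on $K$, $E$ and $\gamma$. Only their existence is needed.

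\subsection{A group of units}

Let
\[
\A=\R[X,Y]/(f(X),f(Y)).
\]
We identify $\A$ with $\R^{r^2}$ through the monomial basis. The integer vectors form a subring $\A_\Z$. Let $\|\cdot\|$ denote the maximum norm, and fix $c_0$ with $\|uv\|\le c_0\|u\|\|v\|$ for all $u,v\in\A$. An element of $\A$ is determined by its values at the pairs of complex roots of $f$. In particular, $u^2=0$ implies $u=0$.

The polynomial $e(X)=f(X)/\bigl((X-\alpha)f'(\alpha)\bigr)$ has coefficients in $K$. It equals $1$ at $\alpha$ and $0$ at the other roots of $f$. Put
\begin{align*}
e_0&=(1-e(X))(1-e(Y)), & e_1&=e(X)(1-e(Y)),\\
e_2&=(1-e(X))\,e(Y), & e_3&=e(X)\,e(Y).
\end{align*}
These are nonzero idempotents with sum $1$, and $e_ie_j=0$ for $i\ne j$. Multiplication by $e_i$ is a linear map whose matrix has entries in $K$. The space $\B=e_0\A$ is an algebra with identity $e_0$.

For $u,v\in\A$ define
\[
\mu(u,v)=\sum_{i=0}^3\|e_iu\|\,\|e_iv\| .
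\]
Then $\|uv\|\le c_0\,\mu(u,v)$. For invertible $u$ write $\mu(u)=\mu(u,u^{-1})$. This function is continuous, and $\mu(uv^{-1})\le c_0^2\,\mu(u)\mu(v)$. It is invariant under multiplication by the group
\[
S=\Bigl\{\sum_{i=0}^3s_ie_i:\ s_0,\dots,s_3>0\Bigr\}.
\]
Let $S_0\subseteq S$ be the subgroup defined by $s_0=1$.

Fix an integer $m\ge2$, and let $\Gamma$ be the group of units of $\A_\Z$ that are congruent to $1$ modulo $m$. Let $G$ be the closure of $\Gamma S_0$ in the group of invertible elements of $\A$. Let $\fg$ be its Lie algebra, and put $\ft=e_0\fg\subseteq\B$.

We do not need to determine $\ft$, only to know that it is nonzero. This is the one place where $r\ge3$ is essential.

\begin{lemma}\label{lem:units}
The following statements hold.
\begin{enumerate}
\item[(a)] There are sequences $u^k\in\Gamma$ and $s^k\in S$ such that $u^k(s^k)^{-1}\to1$ and $e_0s^k=R_ke_0$ with $R_k\to\infty$.
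\item[(b)] $\ft\ne\{0\}$.
\item[(c)] For all $C',\rho>0$ there is $\delta'>0$ with the following property. If $w\in\Gamma$, $\mu(w)\le C'$ and $\|e_0w-e_0\|\le\delta'$, then $e_0w=e_0\exp\tau$ for some $\tau\in\ft$ with $\|\tau\|\le\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The element $g=2^{1-r}e+2(1-e)$ of $\R[X]/(f)$ has norm $1$. In a compact group, arbitrarily high powers of any element come arbitrarily close to the identity. By Dirichlet's theorem there are therefore integers $n_k\to\infty$ and units $a_k\equiv1\pmod m$ of $\Z[X]/(f)$ such that $a_kg^{-n_k}\to1$. Take $u^k=a_k(X)$, $s^k=g(X)^{n_k}$ and $R_k=2^{n_k}$.

(b) Let $w_k=a_k(X)a_k(Y)^{-1}\in\Gamma$ and $s_k'=g(X)^{-n_k}g(Y)^{n_k}\in S_0$. Then $w_ks_k'\to1$ in $G$. For large $k$ we thus have $w_ks_k'=\exp\xi_k$ with $\xi_k\in\fg$, and $e_0w_k=e_0\exp(e_0\xi_k)$.

Suppose that $\ft=\{0\}$. Then $e_0w_k=e_0$, which says that $a_k$ takes the same value at all $r-1\ge2$ roots $\beta\ne\alpha$ of $f$. Since $a_k(\alpha)\to0$ and $|a_k(\beta)|\to\infty$, its value at $\alpha$ is different for large $k$. The characteristic polynomial of $a_k(\alpha)\in K$ over $\Q$ then has both a simple root and a multiple root. This is impossible, because it is a power of an irreducible polynomial.

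(c) If the statement fails, there are $w_k\in\Gamma$ with $\mu(w_k)\le C'$ and $e_0w_k\to e_0$, none of which has the stated form. Choose $g_k\in w_kS_0$ with $\|e_ig_k\|=1$ for $i=1,2,3$. Since $\mu(g_k)\le C'$ and $e_0g_k\to e_0$, both $g_k$ and $g_k^{-1}$ are bounded. Along a subsequence, $g_k$ converges to some $g_\infty\in G$ with $e_0g_\infty=e_0$. For large $k$ we then have $g_kg_\infty^{-1}=\exp\xi_k$, with $\xi_k\in\fg$ and $\xi_k\to0$. Hence $e_0w_k=e_0g_k=e_0\exp(e_0\xi_k)$, a contradiction.
\end{proof}

\subsection{A curve with nonzero second derivative}\label{sec:curve}

Let $l=\dim\ft\ge1$, and choose a coordinate projection $\pi:\A\to\R^l$ that is bijective on $\ft$. For $s\in\R$ write $\langle s\rangle=(s,0,\dots,0)\in\R^l$.

By the implicit function theorem there is $\rho>0$ such that, for all $(z,\zeta)\in\B\times\R^l$ near $(e_0,0)$, the equation
\begin{equation}\label{eq:chart}
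\pi(z\exp\tau-z)=\zeta
\end{equation}
has exactly one solution $\tau=\tau(z,\zeta)\in\ft$ with $\|\tau\|\le\rho$. This solution depends smoothly on $(z,\zeta)$, and $\tau(z,0)=0$.

Let $\tau'$ and $\tau''$ be the first two derivatives of $s\mapsto\tau(e_0,\langle s\rangle)$ at $s=0$. We have $\tau'\ne0$, since $\pi(\tau')=\langle1\rangle$. The two curves $s\mapsto e_0\exp(\pm\tau(e_0,\langle s\rangle))$ have second derivatives $(\tau')^2\pm\tau''$ at $0$. Their sum $2(\tau')^2$ is nonzero, so one of them is nonzero.

We can therefore choose a sign $\sigma\in\{1,-1\}$ and a functional $\lambda$, equal to a coordinate or its negative, such that the smooth function
\[
h(z,\zeta)=\lambda\bigl((z\exp\tau(z,\zeta))^\sigma\bigr)
\]
satisfies $\partial^2h/\partial\zeta_1^2>0$ at $(e_0,0)$. Here inverses are taken in $\B$. We restrict $h$ to a compact convex neighborhood of $(e_0,0)$ on which this derivative remains positive.

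\subsection{Squaring at bounded cost}

Fix an integer $\mu_0>\mu(1)$ and put $C_0=10\mu_0+1$. This constant does not depend on $m$.

\begin{lemma}[Squaring]\label{lem:square}
For every $C\ge C_0$ there are a polyhedron $P$ and a quadratic polynomial $q$ in variables $x,y,\dots$, both defined over $K$, such that $q\ge0$ on $P$ and:
\begin{enumerate}
\item[(a)] every integer point of $P$ with $q\le C$ has $x\ge1$ and $y=x^2$;
\item[(b)] for every integer $x\ge1$, the pair $(x,x^2)$ extends to an integer point of $P$ with $q\le C_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an integer $m>c_0C+1$, and take the objects of the previous two subsections for this $m$. Let $\delta>0$ be a sufficiently small rational number. The constants implied by $O(\cdot)$ may depend on $C$ and on these objects, but not on $\delta$ or on the values of the variables.

\paragraph{The construction.}
We use integer variables $x,y,Z$, and we abbreviate $R=Z/\delta^2$. Let $J$ be the list of the ten affine expressions
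\[
0,\quad1,\quad2,\quad x,\quad2x,\quad y,\quad y+1,\quad2y,\quad Z,\quad Z+1 .
\]
For each $j\in J$ we introduce $u_j,v_j\in1+m\A_\Z$ and numbers $s_{ij},t_{ij}\in\Z+\Z\alpha$ for $i=0,\dots,3$. We also introduce one number $\eta\in\Z+\Z\alpha$. Each of these objects is an affine function, over $K$, of new integer variables. Note that $\Z+\Z\alpha$ is dense in $\R$.

Put $Y_j=\lambda(e_0u_j)$ if $\sigma=1$, and $Y_j=\lambda(e_0v_j)$ if $\sigma=-1$. For $(a,b)$ among the five pairs $(1,1)$, $(x,x)$, $(y,y)$, $(y,1)$, $(Z,1)$, define the second difference
\[
\Delta(a,b)=Y_{a+b}-Y_a-Y_b+Y_0 .
\]
The polyhedron $P$ is given by the following constraints, for all $i$ and $j$:
\begin{gather}
1\le x\le y\le Z,\qquad\|e_iu_j\|\le s_{ij},\qquad\|e_iv_j\|\le t_{ij},\label{eq:c1}\\
\|e_0u_j-Re_0\|\le\delta R,\qquad\|\pi(e_0u_j-e_0u_0)-\langle j\rangle\|\le\eta,\label{eq:c2}\\
\Delta(y,y)\le\Delta(Z,1),\qquad2\,|\Delta(x,x)-\Delta(y,1)|\le\Delta(1,1).\label{eq:c3}
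\end{gather}
They amount to finitely many linear inequalities over $K$. The quadratic polynomial is
\[
q=\sum_{i,j}s_{ij}t_{ij}+R\eta/\delta .
\]
Each of its terms is nonnegative on $P$.

\begin{claim}\label{cl:diff}
Suppose that an integer point satisfies~\eqref{eq:c1}, \eqref{eq:c2} and $q\le C$. Then there is a number $\nu>0$ such that, for all five pairs $(a,b)$,
\begin{equation}\label{eq:diff}
\nu\,\Delta(a,b)=ab\,\Bigl(1+O\Bigl(\frac{a+b}R\Bigr)\Bigr)+O(R\eta).
\end{equation}
\end{claim}

\begin{cpf}
We have $\mu(u_j,v_j)\le C$, so $\|u_jv_j-1\|\le c_0C+1<m$. Since $u_jv_j\equiv1\pmod m$, it follows that $u_jv_j=1$. Thus $u_j\in\Gamma$ and $\mu(u_j)\le C$.

Put $z=e_0u_0/R$, which is within $\delta$ of $e_0$, and $w_j=u_ju_0^{-1}\in\Gamma$. Then $\mu(w_j)\le c_0^2C^2$, and~\eqref{eq:c2} gives $\|e_0w_j-e_0\|=O(\delta)$. For small $\delta$, Lemma~\ref{lem:units}(c) yields $\tau_j\in\ft$ with $\|\tau_j\|\le\rho$ and
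\[
e_0u_j=Rz\exp\tau_j .
\]

Let $\zeta_j=\pi(e_0u_j-e_0u_0)/R$. By~\eqref{eq:c2}, $\|\zeta_j-\langle j/R\rangle\|\le\eta/R$. Moreover $0\le j/R\le2\delta^2$, $R\ge1$ and $R\eta\le C\delta$. So $(z,\zeta_j)$ lies in the domain of $h$, and uniqueness in~\eqref{eq:chart} gives $\tau_j=\tau(z,\zeta_j)$. As $e_0v_j$ is the inverse of $e_0u_j$ in $\B$, for either value of $\sigma$ we obtain
\[
R^{-\sigma}Y_j=h(z,\zeta_j)=h_z(j/R)+O(\eta/R),\qquad\text{where }h_z(s)=h(z,\langle s\rangle).
\]
Taking second differences gives
\[
R^{2-\sigma}\Delta(a,b)=\int_0^a\!\!\int_0^bh_z''\Bigl(\frac{s+t}R\Bigr)\,dt\,ds+O(R\eta).
\]
The integrand equals $h_z''(0)+O((a+b)/R)$, and $h_z''(0)$ is bounded below by a positive constant. The claim follows with $\nu=R^{2-\sigma}/h_z''(0)$.
\end{cpf}

\paragraph{Proof of (a).}
Take an integer point of $P$ with $q\le C$. In~\eqref{eq:diff} we have $(a+b)/R\le2\delta^2$ and $R\eta\le C\delta$. For small $\delta$, the first inequality in~\eqref{eq:c3} therefore implies $y^2\le2Z=2\delta^2R$. It follows that
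\[
\nu\Delta(1,1)=1+O(\delta),\qquad\nu\Delta(y,1)=y+O(\delta).
\]
The second inequality in~\eqref{eq:c3} now gives $x^2(1+O(\delta^2))\le y+1$, and so $x^2\le4y$. Since $x\le y$, we get $x^3\le4y^2\le8\delta^2R$, and~\eqref{eq:diff} improves to $\nu\Delta(x,x)=x^2+O(\delta)$. Using the second inequality in~\eqref{eq:c3} once more, we find
\[
|x^2-y|\le\tfrac12+O(\delta)<1 .
\]
As $x$ and $y$ are integers, $y=x^2$.

\paragraph{Proof of (b).}
Fix $x\ge1$ and $y=x^2$. Take $u^k,s^k,R_k$ from Lemma~\ref{lem:units}(a), with $k$ large. Set $u_0=u^k$ and $Z=\lfloor\delta^2R_k\rfloor$. As $k\to\infty$ we have $Z\to\infty$, $R/R_k\to1$ and $z:=e_0u_0/R\to e_0$. Choose $\eta\in\Z+\Z\alpha$ with $0<R\eta\le\delta/k$.

For $j\in J$ let $\tau_j=\tau(z,\langle j/R\rangle)$, so that $\|\tau_j\|=O(\delta^2)$. Using a fixed linear right inverse of the map $\fg\to\ft$, choose $\xi_j\in\fg$ with $e_0\xi_j=\tau_j$ and $\|\xi_j\|=O(\delta^2)$.

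Consider the real points $\hat u_j=u_0\exp\xi_j$. They satisfy $e_0\hat u_j=Rz\exp\tau_j$. For small $\delta$ and large $k$ we therefore have
\[
\|e_0\hat u_j-Re_0\|<\delta R,\qquad\pi(e_0\hat u_j-e_0u_0)=\langle j\rangle,
\]
and also
\[
\mu(\hat u_j)=\mu\bigl(u^k(s^k)^{-1}\exp\xi_j\bigr)<\mu_0 .
\]

Each $\hat u_j$ belongs to $G$, so it is a limit of elements of $\Gamma S_0$. Multiplication by $S_0$ changes neither $e_0u$ nor $\mu(u)$. Hence for each $j\ne0$ we can choose $u_j\in\Gamma$ such that~\eqref{eq:c2} holds and $\mu(u_j)<\mu_0$. For $j=0$ both properties already hold, since $\hat u_0=u_0$.

Put $v_j=u_j^{-1}$, and choose $s_{ij},t_{ij}\in\Z+\Z\alpha$ slightly above $\|e_iu_j\|$ and $\|e_iv_j\|$. Then~\eqref{eq:c1} holds for large $k$, and $q\le10\mu_0+1=C_0$.

Claim~\ref{cl:diff} applies to this point. As $k\to\infty$ we have $R\to\infty$ and $R\e\eta$\nobreak${}\to0$, while $x$ and $y$ stay fixed. So~\eqref{eq:diff} gives
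\begin{gather*}
\nu\Delta(1,1)\to1,\qquad\nu\Delta(x,x)-\nu\Delta(y,1)\to0,\\
\nu\Delta(y,y)\to y^2,\qquad\nu\Delta(Z,1)\to\infty .
\end{gather*}
Hence~\eqref{eq:c3} holds for large $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:und}]
By Section~\ref{sec:classical}, $E$ is the set of first coordinates of the positive integer solutions of a system of linear equations and $k\ge1$ equations of the form $y=x^2$. Apply Lemma~\ref{lem:square} with $C=\gamma kC_0$.

Keep the linear equations and the positivity constraints. Replace each of the $k$ remaining equations by a copy of the polyhedron of the lemma, with its own auxiliary variables. This defines $P$. Let $q_1,\dots,q_k$ be the corresponding copies of $q$, and put
\[
\qu=\frac{q_1+\dots+q_k}{kC_0},
\]
which is nonnegative on $P$.

If $a\in E$, then part~(b) of the lemma extends a solution of the original system to an integer point of $P$ with $x_1=a$ and $\qu\le1$. Conversely, take an integer point of $P$ with $x_1=a$ and $\qu\le\gamma$. All $q_i$ are nonnegative there, so each is at most $C$. By part~(a), all $k$ equations $y=x^2$ hold, and therefore $a\in E$.
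\end{proof}

\end{document}
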